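# Limits of Graph-Dependent Convergence Certificates for Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to absolute constants, the best rate that the graph-dependent semidefinite program (SDP) of Sundararajan, Hu, and Lessard can certify on any given network. We consider linear gossip algorithms in which all agents use the same coefficients, and each iteration uses one gradient and one round of communication. The local functions share a condition ratio $\kappa\ge 64$. If approximate averaging takes $T$ rounds, the best certifiable time constant is $\Theta(\kappa+T\sqrt\kappa)$. With a single gossip matrix, every time-invariant algorithm has time constant $\Omega(T\kappa^{1/4})$, however it is analyzed, and the exponent $1/4$ is sharp. To prove sharpness, we construct pairs of cospectral networks with arbitrarily large $T$, which the SDP cannot distinguish. On the first network, the optimal time constant is $\Theta(T\sqrt\kappa)$. On the second, it is $\Theta(T\kappa^{1/4})$ for time-invariant algorithms and at most $\kappa$ for periodic ones.

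## 1 Introduction

Suppose $n\ge2$ agents communicate over a fixed, connected, undirected graph, and agent $i$ can evaluate the gradient of a function $f_i:\mathbb R^d\to\mathbb R$. The agents seek

$$x^\star:=\operatorname*{arg\,min}_{x\in\mathbb R^d}\ \frac1n\sum_{i=1}^n f_i(x).$$

Throughout, every $f_i$ is $m$-strongly convex with an $L$-Lipschitz gradient, and $\kappa:=L/m\ge64$. Information is exchanged through two *gossip matrices* $W$ and $V$, which may be equal. These are symmetric and doubly stochastic, and their positive entries are the diagonal and the edges of the graph.

EXTRA [16], NIDS [10], and the algorithm of Qu and Li [13] solve this problem at a linear rate. Sundararajan, Hu, and Lessard [17] showed that such rates can be certified by semidefinite programming. Their $W$-SDP takes the full gossip matrices as data. They reported numerical evidence of tightness for EXTRA, observed that the bounds vary with the graph, and proposed the approach as a tool for finding new algorithms. We ask how fast an algorithm found in this way can be, and how much faster one could go on the same network.

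Existing results do not answer these questions. The analyses in [3, 18, 19] treat given algorithms, or the worst network with a given spectral gap. The lower bound of Scaman et al. [14], which is matched in [7, 14], also concerns one worst network for each gap. Robust control gives lower bounds over whole classes of algorithms [9, 18, 20, 24], but these do not multiply a network factor by a power of $\kappa$.

**Main contributions.** The *time constant* of a rate $\rho$ is $1/\ln(1/\rho)$. We study linear gossip algorithms with identical coefficients at all agents, using one gradient and one communication round per iteration. Let $\tau_{\rm sdp}$ be the best time constant that the $W$-SDP certifies. Let $\tau_{\rm lti}$ and $\tau_{\rm tv}$ be the best ones actually achieved by time-invariant and time-varying algorithms. Let $T$ be the number of rounds needed for approximate averaging. We prove the following.

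1. On every network, $\tau_{\rm sdp}=\Theta(\kappa+T\sqrt\kappa)$.
2. On every network with $V=W$, we have $\tau_{\rm lti}=\Omega(T\kappa^{1/4})$.
3. There are two gossip matrices with the same eigenvalues and multiplicities that behave as in Table 1.

| Network | $\tau_{\rm sdp}$ | $\tau_{\rm lti}$ | $\tau_{\rm tv}$ |
|---|---|---|---|
| Uniform | $\Theta(T\sqrt\kappa)$ | $\Theta(T\sqrt\kappa)$ | $\Theta(T\sqrt\kappa)$ |
| Funnel | $\Theta(T\sqrt\kappa)$ | $\Theta(T\kappa^{1/4})$ | at most $\kappa$ |

Table 1: Optimal time constants on the cospectral networks of Theorem 9. Here $V=W$ and $T\ge\sqrt\kappa$, and $T$ can be arbitrarily large.

Thus, when $V=W$ and $T\ge\sqrt\kappa$, designing a time-invariant algorithm with the $W$-SDP loses a factor $O(\kappa^{1/4})$, and this loss does occur. No analysis that depends on $W$ only through its spectrum can avoid it. The algorithms we construct serve to show sharpness. They have many states and may send many vectors per round.

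The closest technique is that of Ozaslan, Georgiou, and Jovanović [12], who use the same loop transformation and interpolation conditions to design algorithms one eigenvalue at a time. Our lower bounds come from a further constraint: information travels one edge per iteration, which couples the eigenvalues. The conformal map in Section 4 comes from the gain-margin arguments of [20, 24]. The exponent $1/4$ was observed for GMRES-accelerated ADMM on typical quadratic programs in [23]. Periodic controllers are known to improve gain margins [6], and the spectral gap is known to be a poor predictor for decentralized stochastic gradient descent [21].

Section 2 defines the algorithm classes and proves the lemma behind both general lower bounds. Sections 3 and 4 treat $\tau_{\rm sdp}$ and $\tau_{\rm lti}$. Section 5 constructs the faster algorithms, and Section 6 constructs the networks.

## 2 Preliminaries

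**Notation.** We write $\mathcal F(m,L)$ for the function class above, $1$ for the all-ones vector, $J:=\frac1n11^{\mathsf T}$, and $\delta:=\frac{\kappa-1}{\kappa+1}$. Norms are Euclidean or spectral, and factors $\otimes I_d$ are omitted. The generating function of a sequence is $\hat y(z):=\sum_{k\ge0}y^kz^k$, so $z$ is the unit delay.

Let $\mathcal P_j$ be the real span of all products of at most $j$ factors from $\{W,V\}$, including the empty product $I$. This space is closed under transposition. Its elements commute with $J$ and vanish at pairs of agents more than $j$ edges apart. The *averaging time* is

$$T:=\min\{\,j:\ \text{some } S\in\mathcal P_j \text{ has } S1=1 \text{ and } \|S-J\|\le\tfrac12\,\}. \tag{1}$$

We have $1\le T<\infty$, because $\|I-J\|=1$ and $\|W-J\|<1$.

**Algorithms.** A *gossip algorithm* queries $u_i^k=\nabla f_i(y_i^k)$, where

$$y^k=\sum_{j=1}^k G_{k,j}\,u^{k-j},\qquad G_{k,j}\in\mathcal P_j. \tag{2}$$

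It *has rate* $\rho\in(0,1)$ if there is a constant $c$ such that

$$\max_i\|y_i^k-x^\star\|\le c\,\rho^k\max_i\|\nabla f_i(0)\|$$

for all $k$, all $d$, and all $f_i\in\mathcal F(m,L)$. It is *time-invariant* if it has the form

$$\xi^{k+1}=A\xi^k+Bu^k,\qquad y^k=C\xi^k,\qquad \xi^0=0, \tag{3}$$

where the $n\times n$ blocks of $A$ and $B$ lie in $\mathcal P_1$, and those of $C$ are multiples of $I$. The number of blocks is arbitrary. The three algorithms studied in [17] can all be written in this form.

The $W$-SDP *certifies* rate $\rho$ for (3) if there are matrices $F$ and $P\succ0$ with the following properties.

- The subspace $\operatorname{null}F$ is $A$-invariant and contains the range of $B$.
- For every $x\in\mathbb R$ and $u\perp1$, some $\xi^\star\in\operatorname{null}F$ satisfies $\xi^\star=A\xi^\star+Bu$ and $C\xi^\star=x1$.
- For all $\xi\in\operatorname{null}F$ and $u\in\mathbb R^n$,

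$$\|A\xi+Bu\|_P^2-\rho^2\|\xi\|_P^2+2(u-mC\xi)^{\mathsf T}(LC\xi-u)\le0. \tag{4}$$

This is the condition of [17, Theorem 3], written for a general algorithm with common parameters $(m,L)$. By [17, Lemma 2], it implies rate $\rho$. We define $\tau_{\rm tv}\le\tau_{\rm lti}\le\tau_{\rm sdp}$ as the infima of $1/\ln(1/\rho)$ over rates of gossip algorithms, rates of time-invariant algorithms, and certified rates, respectively.

**Loop transformation.** For (3), we have $\hat y=-G\hat u$ with $G(z):=-zC(I-zA)^{-1}B$. Define

$$p^k:=u^k-my^k,\qquad r^k:=Ly^k-u^k,\qquad Z:=(I+LG)(I+mG)^{-1}.$$

Then $\hat r=-Z\hat p$. Since $\mathcal P_i\mathcal P_j\subseteq\mathcal P_{i+j}$,

$$Z(z)=\sum_{j\ge0}Z_jz^j,\qquad Z_0=I,\qquad Z_j\in\mathcal P_j. \tag{5}$$

Conversely, call a function *realizable* if it equals $\alpha I+zC(I-zA)^{-1}B$ with blocks as in (3). The usual parallel, series, and inverse formulas show that realizable functions are closed under sums, products, and inversion when $\alpha\neq0$. They therefore include all real scalar rational functions regular at $0$, and $z^qS$ for every $S\in\mathcal P_q$. Any realizable $Z$ with $Z(0)=I$ defines a time-invariant algorithm through $G=(Z-I)(LI-mZ)^{-1}$.

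We will need the following weighted Zames–Falb inequalities [2, 8, 22].

**Proposition 1.** *Let $f\in\mathcal F(m,L)$, $u^k=\nabla f(y^k)$, and $u^\star=\nabla f(y^\star)$, with $y^k=y^\star$ for $k<0$. Put*

$$\tilde p^k:=u^k-u^\star-m(y^k-y^\star),\qquad \tilde r^k:=L(y^k-y^\star)-(u^k-u^\star).$$

*If $0<\rho<1$, $h_j\ge0$, and $\sum_{j\ge1}h_j\rho^{-2j}\le1$, then for every $N$,*

$$\sum_{k=0}^N\rho^{-2k}\Big\langle\tilde p^k,\ \tilde r^k-\sum_jh_j\tilde r^{k-j}\Big\rangle\ge0.$$

*The same holds with $\tilde p$ and $\tilde r$ exchanged.*

**Proof.** The function $g(y):=f(y)-f(y^\star)-\langle u^\star,y-y^\star\rangle-\frac m2\|y-y^\star\|^2$ is convex with an $(L-m)$-Lipschitz gradient. By [11, Theorem 2.1.5],

$$g(y^l)\ge g(y^k)+\langle\tilde p^k,y^l-y^k\rangle+\frac{\|\tilde p^l-\tilde p^k\|^2}{2(L-m)}.$$

With $\phi^k:=(L-m)g(y^k)-\frac12\|\tilde p^k\|^2$, this reads $\phi^l-\phi^k\ge\langle\tilde p^k,\tilde r^l-\tilde r^k\rangle$. Taking one index negative gives $0\le\phi^k\le\langle\tilde p^k,\tilde r^k\rangle$. Hence the $k$th inner product in the claim is at least $\phi^k-\sum_jh_j\phi^{k-j}$, and the weighted sum is nonnegative.

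Next, $\psi^k:=\langle\tilde p^k,\tilde r^k\rangle-\phi^k$ satisfies $\psi^l-\psi^k\ge\langle\tilde r^k,\tilde p^l-\tilde p^k\rangle$. The same argument gives the second claim. ∎

The next lemma extracts a fast averaging polynomial from a fast optimization algorithm.

**Lemma 2.** *Let $\rho=e^{-1/\tau}\in(0,1)$ and $\beta\ge8$. Suppose $Z$ satisfies (5), is analytic with $Z+Z^*\succeq0$ on $|z|<1/\rho$, and has $Z(1)=I+(\beta-1)J$. Then*

$$\tau\ge\frac{T\sqrt\beta}{6}\qquad\text{and}\qquad\tau\ge\frac{\beta-1}2.$$

**Proof.** By increasing $\rho$ slightly and then passing to the limit, we may assume the hypotheses hold on the closed disc. Define

$$X(\omega):=Z(e^{i\omega}/\rho)+Z(e^{i\omega}/\rho)^*\succeq0,\qquad Q(\omega):=\frac{1-\rho^2}{|1-\rho e^{i\omega}|^2}.$$

All integrals below are averages over $\omega\in[-\pi,\pi]$. We have $\int X=2I$, and the Poisson formula gives $\int QX=2Z(1)$.

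The function

$$Q_T(\omega):=|1-\rho^Te^{iT\omega}|^2\,Q(\omega)=(1-\rho^2)\Big|\sum_{j=0}^{T-1}\rho^je^{ij\omega}\Big|^2$$

is an even trigonometric polynomial of degree $T-1$. By (5), $S_0:=\int Q_TX$ is a symmetric element of $\mathcal P_{T-1}$. Comparing $Q_T$ with $Q$ pointwise gives

$$2(1-\rho^T)^2Z(1)\preceq S_0\preceq2(1+\rho^T)^2Z(1).$$

So $S_01=a1$ with $a\ge2\beta(1-\rho^T)^2$, and the eigenvalues of $S_0$ on $1^\perp$ lie in $[0,2(1+\rho^T)^2]$. By minimality of $T$,

$$\frac12<\|S_0/a-J\|\le\frac1\beta\coth^2\frac{T}{2\tau}.$$

Since $\coth x\le1+1/x$, we obtain $\tau\ge\frac T2(\sqrt{\beta/2}-1)\ge T\sqrt\beta/6$.

Finally, $Q\le\coth\frac1{2\tau}\le1+2\tau$. Integrating against $X$ gives $\beta\le1+2\tau$. ∎

## 3 The best certifiable rate

In this section, we optimize the $W$-SDP over all algorithms (3). The matrices $W$ and $V$ need not commute.

**Theorem 3** (limit of the $W$-SDP)**.** *For all gossip matrices $W,V$ and all $\kappa\ge64$,*

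$$\tfrac19\big(\kappa+T\sqrt\kappa\big)\ \le\ \tau_{\rm sdp}\ \le\ 5\big(\kappa+T\sqrt\kappa\big).$$

**Proof.** *Lower bound.* Suppose rate $\rho=e^{-1/\tau}$ is certified. Because $y^k$ depends only on earlier inputs, every sequence $p$ arises from some input sequence $u$. The resulting state stays in $\operatorname{null}F$. Multiply (4) by $\rho^{-2k}$, sum, and use $\xi^0=0$ to get

$$\sum_{k=0}^N\rho^{-2k}\Big\langle p^k,\sum_{j=0}^kZ_jp^{k-j}\Big\rangle\ge0\qquad\text{for all }p\text{ and }N.$$

Thus the lower triangular block Toeplitz matrices with entries $\rho^{-j}Z_j$ have positive semidefinite symmetric part. By the Carathéodory–Toeplitz theorem, this is equivalent to $Z$ being analytic with $Z+Z^*\succeq0$ on $|z|<1/\rho$.

Now take $f_i(x)=\frac m2x^2+g_ix$ with $g\in\mathbb R^n$ arbitrary. Then $p^k=g$ for all $k$, so $r^k\to-Z(1)g$. We also have $r^k=(L-m)y^k-g$ and $y^k\to-Jg/m$. Hence $Z(1)=I+(\kappa-1)J$. By Lemma 2,

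$$\tau\ge\frac14\cdot\frac{\kappa-1}2+\frac34\cdot\frac{T\sqrt\kappa}6\ge\frac{\kappa+T\sqrt\kappa}9.$$

*Upper bound.* Take $S\in\mathcal P_T$ as in (1). Replacing $S$ by its symmetric part, assume $S=S^{\mathsf T}$. Define

$$q:=\max\{T,\lceil\sqrt\kappa\rceil\},\quad a:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\quad\nu:=\frac{9\sqrt\kappa-1}{9\sqrt\kappa+1},\quad\rho:=\nu^{1/q},$$

and let $b_\alpha(v):=(v+\alpha)(1+\alpha v)^{-1}$. Direct computation gives

$$b_a(\nu)=\frac{9\kappa-1}{9\kappa+1},\qquad\max_{|v|\le1/2}|b_a(v)|=\frac{3\sqrt\kappa-1}{3\sqrt\kappa+1}=\min_{|v|\le1/2}|b_{-\nu}(v)|, \tag{6}$$

where both extrema occur at $v=1/2$. Put $\mu:=\frac{L+m}2$ and $w^k:=u^k-\mu y^k$. The algorithm is $\mu\hat y=-K\hat w$, where

$$K(z):=\frac{z}{b_a(\nu)}\;b_{-\nu}(\nu z^q)\;b_{-\nu}(\nu z^qS)^{-1}\,b_a(\nu z^qS).$$

Let $|z|\le1/\rho$, so that $|\nu z^q|\le1$. On the vector $1$, the two middle factors cancel. On $1^\perp$, the eigenvalues of $\nu z^qS$ have modulus at most $1/2$, so (6) applies. Therefore $K$ is analytic on this disc, $K(1)=J$, and

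$$\delta\|K(z)\|\le\frac{\delta}{\rho\,b_a(\nu)}\le\exp\Big(-\frac2\kappa+\frac1{4\kappa}+\frac1{4\kappa}\Big)<1. \tag{7}$$

Implement $K$ by the recursions

$$\hat v_1=\frac{1-z^q}{1-\nu^2z^q}\,\hat w,\qquad\hat v_2=(I-z^qS)^{-1}\hat v_1,\qquad\hat v_3=(I+a\nu z^qS)^{-1}\hat v_2,$$

$$\mu\hat y=-\frac z{b_a(\nu)}(I-\nu^2z^qS)(aI+\nu z^qS)\,\hat v_3.$$

As the state, store all vectors $Xv^{k-j}$, where $v\in\{w,v_1,v_2,v_3\}$, $1\le j\le2q+1$, and $X$ is a product of at most $j$ gossip matrices. This gives $\xi^{k+1}=A_0\xi^k+Bw^k$ and $y^k=C\xi^k$, which has the form (3) with $A=A_0-\mu BC$.

Let $\operatorname{null}F$ be the reachable subspace, which is the same for $(A,B)$ and $(A_0,B)$. The transfer function from $w$ to the state is analytic on $|z|\le1/\rho$, because $1-z^q$ cancels the poles in the direction $1$. So $A_0$ has spectral radius less than $\rho$ on $\operatorname{null}F$. By (7) and the strict bounded real lemma, there is $P\succ0$ on this subspace such that

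$$\|A_0\xi+Bw\|_P^2-\rho^2\|\xi\|_P^2+2\big(\delta^2\mu^2\|C\xi\|^2-\|w\|^2\big)\le0$$

for all $\xi\in\operatorname{null}F$ and all $w$. This is (4), and we extend $P$ arbitrarily to a positive definite matrix.

For $u\perp1$, the constant input $w=u-\mu x1$ has a steady state in $\operatorname{null}F$ with $\mu y=-Jw=\mu x1$. This is the required stationary point. Finally, $1/\ln(1/\rho)\le\frac92q\sqrt\kappa$ and $q\le T+\sqrt\kappa$. ∎

**Remark 4.** *On a graph of diameter $\Delta$, every choice of gossip matrices has $T\ge\Delta/(1+\log_2n)$. Indeed, for $S$ as in (1) and $j=\lfloor\log_2n\rfloor+1$, we have $\|S^j-J\|\le2^{-j}<1/n$. So $S^j\in\mathcal P_{jT}$ has no zero entry, and $jT\ge\Delta$. Hence $\tau_{\rm sdp}=\Omega(\Delta\sqrt\kappa/\log n)$ even if the weights are optimized together with the algorithm.*

## 4 A lower bound for time-invariant algorithms

Theorem 3 restricts certificates. We now restrict the algorithms themselves, by applying Lemma 2 to a square root of $Z$.

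**Theorem 5** (limit of time invariance)**.** *If $V=W$ and $\kappa\ge64$, then $\tau_{\rm lti}\ge T\kappa^{1/4}/6$. The bound holds even if the rate is required only for scalar quadratics whose curvature is the same at all agents.*

**Proof.** Suppose (3) has rate $\rho$ on these functions. Let $v$ be a real eigenvector of $W$. Then $G(z)v=g(z)v$ for a rational function $g$ with $g(0)=0$. For $h\in[m,L]$, take $f_i(x)=\frac h2x^2+v_ix$. We obtain

$$(1-z)\,\hat y(z)=-\frac{g(z)}{1+hg(z)}\,v.$$

Since $y^k=-Jv/h+O(\rho^k)$, the function $g/(1+hg)$ is analytic on $|z|<1/\rho$. Its value at $z=1$ is $1/h$ if $v$ is parallel to $1$, and is $0$ otherwise. In particular, $1+hg$ has no zero in this disc for any $h\in[m,L]$.

The eigenvalue of $Z$ on $v$ is

$$\zeta=\frac{1+Lg}{1+mg}=1+(L-m)\frac g{1+mg}.$$

It is analytic on the disc and equals $\kappa$ at any pole of $g$. If $\zeta(z)=-s$ for some $s\ge0$, then $1+hg(z)=0$ for $h=(L+sm)/(1+s)\in[m,L]$, which is impossible. So $\zeta$ avoids $(-\infty,0]$, and its principal square root is analytic with positive real part.

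Take these square roots in an orthonormal eigenbasis of $W$. This defines an analytic function $Z^{1/2}$ with positive definite Hermitian part and $Z^{1/2}(1)=I+(\sqrt\kappa-1)J$. Near $z=0$, it is given by the binomial series in $Z-I$, so it also satisfies (5). Apply Lemma 2 with $\beta=\sqrt\kappa$. ∎

## 5 Faster algorithms on networks with a core

We next identify networks on which the limit in Theorem 3 can be beaten. We say $W$ has an *$\varepsilon$-core* if there is a set of agents whose coordinate projection $\Pi$ satisfies

$$\|(W-J)\Pi\|\le\varepsilon,\qquad\|(I-\Pi)J\|\le\varepsilon. \tag{8}$$

In words, almost all agents lie in one well-mixed group. The remaining agents may be far away. They must still converge, and their functions still affect $x^\star$.

The first algorithm is analyzed with one inequality of Proposition 1 inside the core and the other outside it. By contrast, the $W$-SDP uses the same inequality at every agent.

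**Theorem 6** (time-invariant algorithm)**.** *Let $V=W\succeq0$ and $\kappa\ge64$. Suppose $W$ has an $\varepsilon$-core with $\varepsilon\le10^{-5}\kappa^{-3}$, and $J\in\mathcal P_q$ for an integer $q\ge50\sqrt\kappa$. Then $\tau_{\rm lti}\le4q\kappa^{1/4}$.*

**Proof.** Let $\gamma:=\kappa^{-1/4}$, $\rho:=e^{-\gamma/(4q)}$, and $b:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$. Define

$$\Phi(z):=\frac{1+bz}{1-bz},\qquad E(z):=1-\frac{1-\gamma}q\sum_{j=q}^{2q-1}z^j,$$

$$Z:=\Phi E^{-2}J+\Phi E^2(W-J)+(I-W). \tag{9}$$

Equivalently, $Z=I+(\Phi E^2-1)W+\Phi(E^{-2}-E^2)J$. The two scalar coefficients vanish at $z=0$ to orders at least $1$ and $q$. So $Z$ is realizable and defines a time-invariant algorithm. Since $\Phi(1)=\gamma^{-2}$ and $E(1)=\gamma$, we have $Z(1)=I+(\kappa-1)J$.

*Step 1: scalar estimates.* Let $z=e^{i\omega}/\rho$. Then $E=1-\sum_{j=q}^{2q-1}a_je^{ij\omega}$, where $a_j:=(1-\gamma)\rho^{-j}/q$. These coefficients increase with $j$ and lie in $[\frac1{2q},\frac1q]$. Their sum is at most $(1-\gamma)e^{\gamma/2}\le1-\gamma/4$. Also, $b/\rho\le e^{-\gamma^2}$. Hence $\Phi$, $E^{-1}$, and $Z$ are analytic on $|z|\le1/\rho$, and on the boundary

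$$\operatorname{Re}E\ge\frac\gamma4,\qquad|E|\le2,\qquad|\operatorname{Im}E|\le1,$$

$$\operatorname{Re}\Phi\ge\frac{\gamma^2}3,\qquad|\Phi|\le\frac3{\gamma^2},\qquad|\operatorname{Im}\Phi|\le\sqrt\kappa\,|\sin\omega|\operatorname{Re}\Phi.$$

We claim that

$$\sqrt\kappa\,|\sin\omega|\,|\operatorname{Im}E|\le\sum_ja_j(1-\cos j\omega). \tag{10}$$

For $|\omega|\le\frac\pi{2q}$, this holds term by term, because

$$1-\cos j\omega\ge\frac{2j^2\omega^2}{\pi^2}\ge\sqrt\kappa\,j\omega^2\ge\sqrt\kappa\,|\sin\omega\,\sin j\omega|.$$

Now let $\frac\pi{2q}\le|\omega|\le\pi$. Summation by parts gives $|1-e^{i\omega}|\,|1-E|\le2/q$, so the left side of (10) is at most $0.04$. The kernel $\sin(q\omega/2)/(q\sin(\omega/2))$ decreases to $0$ on $[0,2\pi/q]$ and is below $0.91$ at $\frac\pi{2q}$. It has modulus at most $1/2$ on $[2\pi/q,\pi]$. So $\frac1q\sum_j\cos j\omega\le0.91$, and the right side of (10) is at least $0.045$. This proves the claim.

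The right side of (10) is at most $\operatorname{Re}E-\gamma/4$. It follows that $\operatorname{Re}(\Phi E)$ and $\operatorname{Re}(\Phi\bar E)$ are both at least $\gamma^3/12$. Therefore

$$\min\big\{\operatorname{Re}(\Phi/E),\ \operatorname{Re}(\bar E\,\Phi E^2),\ \operatorname{Re}E\big\}\ge\frac{\gamma^5}{192}. \tag{11}$$

*Step 2: a matrix inequality.* Let $M:=E\Pi+\bar E(I-\Pi)$. By (8),

$$\|MJ-EJ\|\le2\varepsilon,\qquad\|M(W-J)-\bar E(W-J)\|\le2\varepsilon.$$

The Hermitian part of $M(I-W)$ is $(\operatorname{Re}E)(I-W)-i(\operatorname{Im}E)(\Pi W-W\Pi)$, and

$$\|\Pi W-W\Pi\|=\|(I-\Pi)W\Pi\|\le2\varepsilon.$$

The matrices $J$, $W-J$, and $I-W$ are positive semidefinite and sum to $I$. Combining these facts with (9) and (11), we find that on $|z|=1/\rho$,

$$\frac{MZ+(MZ)^*}2\succeq\Big(\frac{\gamma^5}{192}-2\varepsilon\big(48\gamma^{-4}+12\gamma^{-2}+1\big)\Big)I\succ0. \tag{12}$$

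*Step 3: convergence.* Let $p_i^\star:=\nabla f_i(x^\star)-mx^\star$ and $r_i^\star:=Lx^\star-\nabla f_i(x^\star)$. Then $r^\star=-Z(1)p^\star$. Viewing transfer functions as causal convolutions, the errors $\tilde p=p-p^\star$ and $\tilde r=r-r^\star$ satisfy

$$\tilde r=-Z\tilde p+e,\qquad e^k:=\sum_{j>k}Z_jp^\star.$$

Write $\langle v,w\rangle_N:=\sum_{k=0}^N\rho^{-2k}\langle v^k,w^k\rangle$. Since $Z$ is analytic on the closed disc, $\|e\|_N=O(\|p^\star\|)$ uniformly in $N$.

Define $M_1:=\Pi+E(I-\Pi)$ and $M_2:=E\Pi+(I-\Pi)$. The coefficients of $1-E$ satisfy the hypothesis of Proposition 1, because $(1-\gamma)\rho^{-4q}=(1-\gamma)e^\gamma\le1$. Use the first inequality of that proposition for agents in the core and the second for the others. Their sum is $\langle M_1\tilde p,M_2\tilde r\rangle_N\ge0$. With $v:=M_1\tilde p$ and $Y:=M_2ZM_1^{-1}$, this becomes

$$\langle v,Yv\rangle_N\le\langle v,M_2e\rangle_N.$$

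The function $Y$ is analytic on the closed disc, and $M_1^*YM_1=MZ$ on its boundary. By (12), causality, and Parseval's identity applied to the truncation of $v$, the left side is at least $c\|v\|_N^2$ for some $c>0$.

It follows that $\|v\|_N$, $\|\tilde p\|_N$, and $\|\tilde r\|_N$ are $O(\|p^\star\|)$, with constants independent of $N$, $d$, and the functions. Finally, $(L-m)(y_i^k-x^\star)=\tilde p_i^k+\tilde r_i^k$ and $\|p^\star\|=O(\max_i\|\nabla f_i(0)\|)$. So the algorithm has rate $\rho$. ∎

The second algorithm averages exactly only twice per period. In between, it uses the gradient correction of SVRG [5] and DANE [15].

**Theorem 7** (periodic algorithm)**.** *Suppose $W$ has an $\varepsilon$-core, $J\in\mathcal P_q$, and $\kappa\ge64$. Let $N$ be a positive integer such that $\chi:=\delta^N+2\varepsilon\kappa^2<1$. Then there is a gossip algorithm of period $2q+N$ whose error contracts by a factor $\chi$ in each period. In particular, $\tau_{\rm tv}\le(2q+N)/\ln(1/\chi)$.*

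**Proof.** Write $\nabla f(v)$ for the stacked local gradients. Each period starts from a vector $v^0$ on which all agents agree. The agents evaluate $g:=\nabla f(v^0)$ and spend $q$ rounds computing $Jg$. With $\eta:=2/(L+m)$, they then run

$$v^{j+1}=W\big(v^j-\eta(\nabla f(v^j)-g+Jg)\big),\qquad j=0,\dots,N-1.$$

They spend $q$ more rounds computing $Jv^N$, which starts the next period. Queries are held constant while averaging. This algorithm has the form (2).

Let $y^\star:=1\otimes x^\star$ and $u^\star:=\nabla f(y^\star)$. Define

$$e^j:=v^j-y^\star,\qquad s^j:=e^j-\eta(\nabla f(v^j)-u^\star),\qquad R:=\|e^0\|.$$

A gradient step with stepsize $\eta$ is a $\delta$-contraction, so $\|s_i^j\|\le\delta\|e_i^j\|$ for each agent $i$. Since $Ju^\star=0$ and $Je^0=e^0$,

$$e^{j+1}=W\big(s^j-(I-J)s^0\big).$$

By induction, both $e^j$ and $s^j-(I-J)s^0$ have norm at most $\kappa R$, because $\delta(\kappa+1)\le\kappa$. Applying the two bounds in (8) in turn gives

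$$\|\Pi e^{j+1}\|\le\|Js^j\|+\varepsilon\kappa R\le\delta\|\Pi e^j\|+2\varepsilon\kappa R.$$

Hence

$$\|Je^N\|\le\|\Pi e^N\|+\varepsilon\kappa R\le\big(\delta^N+\varepsilon\kappa(\kappa+2)\big)R\le\chi R.$$

Errors within the period are at most $\kappa R$, so the claimed rate follows. ∎

## 6 Two networks with the same spectrum

Choose positive rational numbers $w_0,\dots,w_{\ell-1}$. Set $w_{-1}=w_\ell=0$ and $\pi_j:=w_{j-1}+w_j$. Let $R$ be the transition matrix on $\{0,\dots,\ell\}$ with

$$R_{j,j+1}=w_j/\pi_j,\qquad R_{j,j-1}=w_{j-1}/\pi_j.$$

A *layered network* has $n_j$ agents in layer $j$, with $n_j$ proportional to $\pi_j$. The entry of $W$ between an agent in layer $j$ and an agent in layer $k$ is $(I+R)_{jk}/(2n_k)$. This is a gossip matrix, and we take $V=W$. We use two choices of weights:

$$\text{uniform: }\ w_j=1,\qquad\qquad\text{funnel: }\ w_j=\frac1{(a+j)(a+j+1)},$$

where $a>0$ is rational. We scale the layer sizes so that both networks have the same number of agents. The funnel is an instance of double commutation for Jacobi matrices [4], but we verify its spectrum directly.

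**Lemma 8.** *Every layered network with $\ell\ge2$ has $W\succeq0$, $J\in\mathcal P_\ell$, and a $2\sqrt\theta$-core, where $\theta:=\sum_{j\ge1}w_j/w_0$. The funnel has $\theta\le a$ and is cospectral with the uniform network.*

**Proof.** The matrix $W$ acts as $(I+R)/2$ on vectors that are constant on layers, and it vanishes on their orthogonal complement. The matrix $R$ has the eigenvalues $\pm1$, with eigenvectors $(\pm1)^j$. So $W\succeq0$ has at most $\ell+1$ distinct eigenvalues, and Lagrange interpolation gives $J\in\mathcal P_\ell$.

Let the core consist of layers $0$ and $1$, and normalize $w_0=1$. Then $\sum_j\pi_j=2(1+\theta)$. The fraction of agents outside the core is at most $\theta$, so $\|(I-\Pi)J\|\le\sqrt\theta$. For the normalized indicator $v_j$ of layer $j\in\{0,1\}$,

$$\|(W-J)v_j\|^2=\|Wv_j\|^2-\|Jv_j\|^2\le\frac12+\frac{w_1}4-\frac1{2(1+\theta)}\le\theta.$$

This proves (8) with $\varepsilon=2\sqrt\theta$. For the funnel, telescoping gives $\theta\le a$.

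For the funnel and $0<j<\ell$, we have $R_{j,j\pm1}=(a+j\mp1)/(2(a+j))$. Let $\omega=\pi k/\ell$ with $0<k<\ell$, and put

$$\psi_j:=(a+j)\cos j\omega-\cot\omega\,\sin j\omega.$$

The addition formulas give

$$(a+j-1)\psi_{j+1}+(a+j+1)\psi_{j-1}=2(a+j)\,\psi_j\cos\omega,$$

as well as $\psi_1=\psi_0\cos\omega$ and $\psi_{\ell-1}=\psi_\ell\cos\omega$. Since $\psi_0=a\ne0$, this is an eigenvector. Thus $R$ has the eigenvalues $\cos(\pi k/\ell)$ for $0\le k\le\ell$. The uniform chain has the same eigenvalues, with eigenvectors $\cos j\omega$. In both networks, the remaining $n-\ell-1$ eigenvalues of $W$ are zero. ∎

We can now prove the entries of Table 1.

**Theorem 9** (cospectral separation)**.** *Let $\kappa\ge64$, let $\ell\ge50\sqrt\kappa$ be a multiple of $3$, and let $a$ be sufficiently small in terms of $\kappa$ and $\ell$. Take $V=W$. For each time-invariant algorithm, the $W$-SDP certifies the same rates on the uniform network and on the funnel. Both networks have $\ell/3\le T\le\ell$. On the uniform network,*

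$$\tfrac18\ell\sqrt\kappa\le\tau_{\rm tv}\le\tau_{\rm lti}\le\tau_{\rm sdp}\le6\ell\sqrt\kappa.$$

*On the funnel,*

$$\tfrac1{18}\ell\kappa^{1/4}\le\tau_{\rm lti}\le4\ell\kappa^{1/4}\qquad\text{and}\qquad\tau_{\rm tv}\le\kappa.$$

**Proof.** By Lemma 8, the two gossip matrices are conjugate by an orthogonal matrix $U$ with $U1=1$. Applying $U$ to the input and to each block of the state carries a certificate on one network to a certificate on the other. The averaging times also agree, and $T\le\ell$ because $J\in\mathcal P_\ell$.

In the uniform network, let $\mathcal A$ consist of the layers $j\le\ell/3$, and $\mathcal B$ of the layers $j\ge2\ell/3$. Each set contains the same fraction $\alpha>1/3$ of the agents, and the sets are $\ell/3$ edges apart. Suppose $S\in\mathcal P_j$ with $j<\ell/3$ and $S1=1$. Then $1_{\mathcal A}^{\mathsf T}(S-J)1_{\mathcal B}=-\alpha^2n$. Subtracting the means of the two indicators does not change this value, and gives vectors of squared norm $n\alpha(1-\alpha)$. So $\|S-J\|\ge\alpha/(1-\alpha)>1/2$, which shows $T\ge\ell/3$.

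Theorem 3 now gives $\tau_{\rm sdp}\le6\ell\sqrt\kappa$. On the funnel, Lemma 8 and Theorems 5 and 6 give the bounds on $\tau_{\rm lti}$. In Theorem 7, take $q=\ell$ and $N=4\ell$. For small $a$,

$$\chi\le e^{-8\ell/\kappa}+4\sqrt a\,\kappa^2\le e^{-6\ell/\kappa},$$

and therefore $\tau_{\rm tv}\le\kappa$.

It remains to bound $\tau_{\rm tv}$ on the uniform network. We use the standard splitting argument of [1, 14]. Write $x_{[c]}$ for the $c$th coordinate of $x\in\mathbb R^d$, and let

$$f_i(x):=\frac m2\|x\|^2-x_{[1]}+\frac{L-m}4\sum_{c\in\mathcal I_i}\big(x_{[c]}-x_{[c-1]}\big)^2.$$

Here $\mathcal I_i$ consists of the even indices in $\{2,\dots,d\}$ if $i\in\mathcal A$, consists of the odd ones if $i\in\mathcal B$, and is empty otherwise. Then $f_i\in\mathcal F(m,L)$ and $\|\nabla f_i(0)\|=1$.

For $c\ge2$, let $k_c$ be the first time that some gradient has a nonzero coordinate of index at least $c$. At time $k_{c+1}$, an agent with $c+1\in\mathcal I_i$ must query a point with nonzero coordinate $c$. Up to that time, a nonzero coordinate $c$ can originate only at agents with $c\in\mathcal I_i$, and by (2) it travels at most one edge per iteration. So $k_{c+1}\ge k_c+\ell/3$. At time $(d-2)\ell/3$, every query therefore has last coordinate zero.

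The optimality conditions show that $x^\star_{[c]}$ is proportional to $\cosh(\vartheta(d+\frac12-c))$, where $\vartheta>0$ satisfies

$$\vartheta^2\le2(\cosh\vartheta-1)=\frac2{\alpha(\kappa-1)}\le\frac6{\kappa-1}.$$

The Hessian of the average is at most $LI$, so $x^\star_{[1]}\ge1/L$ and $x^\star_{[d]}\ge e^{-\vartheta(d-1)}/L$. Letting $d\to\infty$, any rate must satisfy $\rho^{\ell/3}\ge e^{-\vartheta}$. Hence $\tau_{\rm tv}\ge\ell/(3\vartheta)\ge\ell\sqrt\kappa/8$. ∎

**Size of the gap.** If $V=W$ and $T\ge\sqrt\kappa$, Theorems 3 and 5 give $\tau_{\rm sdp}\le60\,\kappa^{1/4}\tau_{\rm lti}$. The funnel has $\tau_{\rm sdp}\ge\kappa^{1/4}\tau_{\rm lti}/32$, so the worst ratio in this regime is $\Theta(\kappa^{1/4})$. We do not know whether Theorem 5 extends to noncommuting $W$ and $V$.

The ratio $\tau_{\rm lti}/\tau_{\rm tv}$ is unbounded even for fixed $\kappa$. The bound $\tau_{\rm tv}\le\kappa$ is an asymptotic rate, and it is realized over periods of $6\ell$ iterations. Choosing $N=\lceil\kappa\rceil$ instead divides the error by at least $e$ every $2\ell+\lceil\kappa\rceil$ iterations.

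**Networks of polynomial size.** Our cospectral construction uses a very large number of agents, but the gaps themselves do not require this. Keep $\kappa$ and $\ell$ as in Theorem 9, and take

$$w_0=\lceil4\cdot10^{10}\kappa^6\ell\rceil,\qquad w_1=\dots=w_{\ell-1}=1,\qquad n_j=\pi_j.$$

This graph is a clique with a thin tail, and it has $O(\kappa^6\ell)$ agents. Lemma 8 and Theorems 6 and 7 give $\tau_{\rm lti}\le4\ell\kappa^{1/4}$ and $\tau_{\rm tv}\le2\ell+\lceil\kappa\rceil$ for its layered gossip matrix.

For the lower bounds, let $\mathcal B$ consist of the layers $j\ge2$, and $\mathcal A$ of the layers $j\ge2+\ell/3$. Any $S\in\mathcal P_{\ell/3}$ with $S1=1$ has $1_{\mathcal A}^{\mathsf T}S1_{\mathcal B}=|\mathcal A|$. Since $|\mathcal A|\ge|\mathcal B|/2$ and $|\mathcal B|\le n/4$,

$$\|S-J\|\ge\sqrt{|\mathcal A|/|\mathcal B|}\,\big(1-|\mathcal B|/n\big)>\tfrac12.$$

Thus $T>\ell/3$ for every choice of gossip matrices on this graph. Every such choice has $\tau_{\rm sdp}\ge\ell\sqrt\kappa/27$, and every choice with $V=W$ has $\tau_{\rm lti}\ge\ell\kappa^{1/4}/18$.
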